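\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cube}{\mathsf{Cube}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Low}{\mathrm{Low}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Resilience Threshold for Intersections of Halfspaces\\ with Gaussian Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis proved a Statistical Query (SQ) lower bound for agnostically learning intersections of $k$ halfspaces by showing that the Gaussian cube is approximately resilient up to degree $\Omega(\log k/\log\log k)$. We ask whether some other polytope with as many facets is more resilient than the cube, and show that to leading order in the degree none is. The cube stays $o(1)$-approximately resilient up to degree $(\frac12-\delta)\ln k$, and we find the exact exponent of its distance to resilience throughout this range. In contrast, \emph{every} intersection of $k$ halfspaces, in any dimension, has Hermite weight $\Omega_\delta(1)$ on degrees up to $(\frac12+\delta)\ln k$. This follows from a reverse form of Borell's inequality: at every correlation $r$, a balanced polytope with $k$ facets has noise covariance at least $k^{-(1-r)/(1+r)}$ up to lower-order factors, and the cube attains this exponent. As an application, for moderately growing $k$ we determine the leading constant in the SQ complexity of weak agnostic learning over $\R^n$: tolerance $n^{-(1/4+\delta)\ln k}$ suffices and tolerance $n^{-(1/4-\delta)\ln k}$ does not.
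\end{abstract}

\section{Introduction}\label{sec:intro}

Intersections of halfspaces under the Gaussian distribution give a clear example of the computational cost of label noise. With clean labels, an intersection of $k$ halfspaces in $\R^n$ can be learned to constant accuracy in time $\mathrm{poly}(n,k)+k^{O(\log k)}$ \cite{V10}. With a small constant rate of adversarial noise, the known algorithms take time $n^{O(\log k)}$ \cite{KKMS08,KOS08}.

In the Statistical Query (SQ) model \cite{K98}, this cost is explained by \emph{approximate resilience}. A Boolean function is $\alpha$-approximately $d$-resilient if it lies within $L^1$ distance $\alpha$ of a $[-1,1]$-valued function that is orthogonal to all polynomials of degree at most $d$. For such a function, noise of rate $\alpha/2$ can erase all low-degree information in the labels. An SQ learner must then use tolerance $n^{-\Omega(d)}$ or a very large number of queries \cite{DFTWW15,DKPZ21}.

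Hsu et al.~\cite{HSSV22} applied this principle to $\Cube_k$, the $\pm1$ indicator of the centered cube of Gaussian measure $\frac12$ in $\R^k$. They showed that it is $k^{-0.49}$-approximately $\Omega(\log k/\log\log k)$-resilient. The cube is a convenient example because its coordinates are independent, but it is not clear that it is the best one. In a general polytope the facets are correlated, and their contributions to the Hermite coefficients might be made to cancel. This suggests a question:
\begin{quote}
\emph{Up to what degree can an intersection of $k$ halfspaces be $o(1)$-approximately resilient, and does any polytope beat the cube?}
\end{quote}
We show that there is a sharp threshold and that the cube reaches it.

\begin{theorem}[Informal version of Theorems~\ref{thm:cube} and~\ref{thm:weight}]\label{thm:informal}
Fix $0<\delta<\frac12$ and let $k$ be large. At degree $(\frac12-\delta)\ln k$, the cube is $k^{-\Omega_\delta(1)}$-approximately resilient. At degree $(\frac12+\delta)\ln k$, every intersection of $k$ halfspaces is $\Omega_\delta(1)$-far from resilient.
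\end{theorem}

The second half is the main contribution. It comes from a geometric inequality that holds at all noise rates (Theorem~\ref{thm:stability}). If $K$ has $k$ facets and Gaussian measure in $[\frac14,\frac34]$, and $X,X'$ are $r$-correlated standard Gaussian vectors, then
\[
\Pr[X\in K,\ X'\in K]-\Pr[X\in K]^2\ \gtrsim\ \frac{r^2}{(1+(1-r)\ln k)^4}\cdot k^{-\frac{1-r}{1+r}} .
\]
Borell's theorem \cite{B85} says that halfspaces are the most noise stable sets. This inequality says that, at the level of the exponent, cubes are the least noise stable polytopes.

The threshold also fixes the constant in the exponent of the SQ complexity. For $k\to\infty$ with $\ln k\cdot\ln\ln k=o(\ln n)$, tolerance $n^{-(1/4+\delta)\ln k}$ suffices for excess error bounded below $\frac12$, while tolerance $n^{-(1/4-\delta)\ln k}$ requires $2^{n^\delta}$ queries (Theorem~\ref{thm:sq}).

\subsection{Techniques}\label{sec:techniques}

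Three steps in the earlier analyses lose at least a constant factor in the degree or in the exponent.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Small low-degree weight is turned into resilience by truncation and hypercontractivity \cite{DFTWW15,HSSV22}. This costs a factor of at least $e^{\Omega(d)}$, which is a power of $k$ when $d=\Theta(\log k)$.
\item Low-degree weight is bounded from below through Gaussian surface area \cite{N03,KOS08}. This controls the bulk of the Hermite spectrum but does not locate its lower edge.
\item SQ lower bounds are derived from pairwise correlations of random embeddings \cite{DKPZ21}. This yields tolerance about $n^{-d/4}$ at best, whereas estimating all coefficients uses about $n^{-d/2}$.
\end{enumerate}

In place of (a), we correct the interval function in one dimension and multiply the corrected factors one coordinate at a time. The partial products form a martingale whose increments have no low-degree component. Stopping it before it grows too large gives boundedness and keeps resilience exact.

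In place of (b), we condition on a noisy copy of the input and study the matrix $D=I-\Cov$ of the resulting Gaussian restricted to the polytope. Each facet forces $D$ to be at least a Gaussian tail in its normal direction. In addition, $D$ dominates the sum over facets of the rank-one matrices of their normals, weighted by the measure of a thin layer under each facet. Pairing these two facts bounds $\tr(D^2)$ from below by a sum of nonnegative terms, so correlated facets cannot cancel. The average of $\tr(D^2)$ is in turn controlled by the noise covariance.

In place of (c), we embed each coordinate as a signed sum of many variables. With negligible extra noise we then delete the Hermite terms of moderate degree that are not multilinear. The terms that remain are much less visible to a fixed query.

\subsection{Related work}\label{sec:related}

Approximate resilience was introduced by Dachman-Soled et al.~\cite{DFTWW15} and carried to Gaussian space by Diakonikolas et al.~\cite{DKPZ21}. The closest earlier results are the lower bound of \cite{HSSV22} and the $O(\log k)$ upper bound of \cite{KOS08}. Pesenti, Slot and Wiedmer \cite{PSW26} improved the dependence of the upper bound on the excess error $\varepsilon$, reaching degree $\tilde O(\log(k)/\varepsilon^2)$. Diakonikolas et al.~\cite{DIKZ25} achieve error $k\,\tilde O(\OPT)+\varepsilon$ with a fixed polynomial dependence on $n$, which is informative at noise rates below about $1/k$. We know of no earlier work that identifies the leading constant or an extremal polytope.

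For the noise covariance of a polytope, the surface area bound is informative only when $1-r=O(1/\log k)$. At the other end, De and Servedio \cite{DS19} bound the weight of convex sets on degrees at most two. Theorem~\ref{thm:stability} covers the range in between. On the hypercube, related extremal questions were studied for monotone functions by Mossel and O'Donnell \cite{MO03} and for bounded-width CNFs by Scheder and Tan \cite{ST13}.

Several of our ingredients have precedents. Vempala \cite{V10} showed that a facet lowers the variance in its normal direction; see also \cite[Proposition 12]{DNS22}. Lemma~\ref{lem:one} is a version with the sharp Gaussian exponent. Lemma~\ref{lem:many} combines the $L^2$ method for variance inequalities \cite{CFM04,KM17} with a decomposition into normal rays in the spirit of Nazarov \cite{N03}. The effect of repeated indices on SQ complexity, which motivates our embedding, appears in the work of Dudeja and Hsu on tensor PCA \cite{DH21}.

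\subsection{Organization}

Section~\ref{sec:cube} constructs the resilient witness for the cube. Section~\ref{sec:extremal} proves the matching bound for all polytopes, which completes Theorem~\ref{thm:informal}. Section~\ref{sec:sq} gives the SQ bounds. Appendix~\ref{app:discussion} discusses tightness and what remains open, and Appendix~\ref{app:cube} shows that our witness for the cube has the optimal exponent.

\section{Preliminaries}\label{sec:prelims}

\subsection{Functions in Gaussian space}

We write $\gamma$ for the standard Gaussian measure, and $\phi$ and $\bar\Phi$ for the one-dimensional density and upper tail. Norms and inner products of functions are taken with respect to $\gamma$. For matrices, $\|\cdot\|$ is the Frobenius norm. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

Let $h_j$ and $h_J=\prod_i h_{J_i}(x_i)$ be the \emph{orthonormal} Hermite polynomials. Put $\hat f(J)=\ip{f}{h_J}$ and $\Low_d f=\sum_{|J|\le d}\hat f(J)h_J$. Mehler's formula on the diagonal reads
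\begin{equation}\label{eq:mehler}
\sum_{j\ge0}r^jh_j(x)^2=(1-r^2)^{-1/2}\exp\Big(\frac{rx^2}{1+r}\Big),\qquad 0<r<1 .
\end{equation}
A polynomial $P$ of degree $d$ in Gaussian variables, or in uniform signs, satisfies the hypercontractive bound $\|P\|_\ell\le \ell^{d/2}\|P\|_2$ for $\ell\ge2$ \cite{O14}.

For a set $K$, let $W_j=\sum_{|J|=j}\widehat{\one_K}(J)^2$. Its \emph{noise covariance} is
\[
\Cov_r(K):=\Pr[X\in K,\ X'\in K]-\gamma(K)^2=\sum_{j\ge1}r^jW_j,
\]
where $X,X'$ are $r$-correlated standard Gaussian vectors. Its Gaussian surface area is $\Gamma(K)=\liminf_{u\downarrow0}\gamma(K_u\setminus K)/u$, where $K_u$ is the $u$-neighborhood of $K$. We use three known results.

\begin{fact}[Ledoux; see {\cite[Corollary 14]{KOS08}}]\label{fact:ledoux}
For convex $K$, $\Pr[\one_K(X)\ne\one_K(X')]\le\sqrt{\pi(1-r)}\,\Gamma(K)$.
\end{fact}

\begin{fact}[\cite{P73,C00}]\label{fact:logconcave}
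Marginals of log-concave functions are log-concave. If a real random variable has density $\phi$ times a log-concave function, then it has the law of $T(G)$, where $G\sim\mathcal N(0,1)$ and $T$ is nondecreasing and $1$-Lipschitz.
\end{fact}

\begin{fact}[see \cite{CFM04}]\label{fact:bochner}
Let $U$ be smooth and convex on $\R^n$, let $\mu$ be the probability measure proportional to $e^{-U}\gamma$, and let $\mathcal L=\Delta-(z+\nabla U)\cdot\nabla$. The functions $\mathcal Lu$ with $u\in C_c^\infty(\R^n)$ are dense in the mean-zero subspace of $L^2(\mu)$, and
$\E_\mu(\mathcal Lu)^2=\E_\mu[\|\nabla^2u\|^2+|\nabla u|^2+\nabla u^{\top}\nabla^2U\,\nabla u]$.
\end{fact}

\subsection{Agnostic learning and statistical queries}

Examples $(x,y)\in\R^n\times\{\pm1\}$ have $x\sim\gamma$ and arbitrary labels. For a concept class, $\OPT$ is the infimum of $\Pr[f(x)\neq y]$ over its members. A learner has \emph{excess error} $\varepsilon$ if, with probability at least $2/3$, its hypothesis has error at most $\OPT+\varepsilon$. An SQ learner sees no examples. It submits functions $\chi:\R^n\times\{\pm1\}\to[-1,1]$ and is told $\E\chi(x,y)$ up to an adversarial additive error $\tau$, the \emph{tolerance}.

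\subsection{Distance to resilience}

A function $g:\R^n\to[-1,1]$ is \emph{$d$-resilient} if $\Low_dg=0$. For $f:\R^n\to\{\pm1\}$, let $\alpha_d(f)$ be the infimum of $\|f-g\|_1$ over $d$-resilient $g$. For any such $g$ we have $\Low_df=\Low_d(f-g)$ and $|f-g|\le2$, so
\begin{equation}\label{eq:weight-alpha}
\|\Low_df\|_2^2\le2\alpha_d(f).
\end{equation}

\section{Resilience below the threshold via a stopped martingale}\label{sec:cube}

Let $\Cube_k(x)=2\prod_{i\le k}\one\{|x_i|\le\theta\}-1$, with $\theta$ chosen to make the mean zero. It is an intersection of $2k$ halfspaces. For $0\le c\le\frac12$ define
\[
\psi(c):=\tfrac12\sqrt{1-2c}-c\,\artanh\sqrt{1-2c},\qquad \psi(0):=\tfrac12 .
\]
Since $\psi'(c)=-\artanh\sqrt{1-2c}$, this function decreases strictly from $\frac12$ to $\psi(\frac12)=0$.

\begin{theorem}\label{thm:cube}
Fix $0<c<\frac12$ and let $d=\lfloor c\ln k\rfloor$. Then $\alpha_d(\Cube_k)=k^{-\psi(c)+o(1)}$.
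\end{theorem}

We prove the upper bound here and the lower bound in Appendix~\ref{app:cube}. Let $A(x)=\one\{|x|>\theta\}$ and $q=\E A$. From $(1-q)^k=\frac12$ we get $\frac12\le kq\le1$. Also $q\le e^{-\theta^2/2}$, and for large $k$ one has $2\ln k-\ln(2\ln k)\le\theta^2\le2\ln k$ \cite{HSSV22}. For a parameter $0<r<1$, put
\[
\beta:=\frac{1-r}{1+r},\qquad \kappa:=\frac{r^{-d}}{1-r}\,e^{-\beta\theta^2/2}.
\]
The first lemma is a one-dimensional correction, and the second assembles $k$ copies of it.

\begin{lemma}\label{lem:correction}
If $\kappa\le\frac12$, there is a function $u$ supported on $[-\theta,\theta]$ such that $u-(A-q)$ is orthogonal to all polynomials of degree at most $d$, $\|u\|_2^2\le4q\kappa$, and $\|u\|_\infty\le2\kappa$.
\end{lemma}

\begin{lemma}\label{lem:witness}
If $\kappa$ is below a small absolute constant, then $\alpha_d(\Cube_k)\lesssim\sqrt{\kappa\ln(1/\kappa)}$.
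\end{lemma}

To obtain the upper bound in Theorem~\ref{thm:cube}, choose $r$ so that $\beta=\sqrt{1-2c}$. Then $\ln(1/r)=2\artanh\beta$, so $\kappa=k^{-2\psi(c)+o(1)}$, and Lemma~\ref{lem:witness} applies.

\subsection{Correcting one interval (Proof of Lemma~\ref{lem:correction})}

Let $S=\sum_{j\le d}h_j^2$. By \eqref{eq:mehler}, $S(x)\le r^{-d}(1-r^2)^{-1/2}e^{(1-\beta)x^2/2}$. Using $(1-r^2)\beta=(1-r)^2$ and $2\bar\Phi(t)\le e^{-t^2/2}$ for $t\ge0$, we obtain
\begin{equation}\label{eq:S}
\E[AS]\le\frac{r^{-d}}{1-r}\cdot2\bar\Phi(\theta\sqrt\beta)\le\kappa,
\qquad\text{and}\qquad qS(x)\le\kappa\quad\text{for }|x|\le\theta .
\end{equation}
Every polynomial $P$ of degree at most $d$ satisfies $P^2\le\|P\|_2^2S$, and hence $\E[(1-A)P^2]\ge\frac12\|P\|_2^2$. So there is a unique such $P$ with
\[
\E[(1-A)PQ]=\E[(A-q)Q]\qquad\text{for all $Q$ of degree at most $d$.}
\]
Taking $Q=P$ and applying Cauchy--Schwarz gives $\frac12\|P\|_2^2\le\E[A(P-\E P)]\le\sqrt{q\kappa}\,\|P\|_2$. Thus $\|P\|_2^2\le4q\kappa$. The function $u=(1-A)P$ has the required orthogonality and $L^2$ norm, and $u^2\le4q\kappa\cdot\kappa/q$ by \eqref{eq:S}. \qed

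\subsection{Assembling the witness (Proof of Lemma~\ref{lem:witness})}

Let $Z=(1-A+u)/(1-q)=(1-A)(1+u)/(1-q)$. Then $Z\ge0$, $\E u=0$, and $Z-1$ is orthogonal to all polynomials of degree at most $d$. In particular $M_j=\prod_{i\le j}Z(x_i)$ is a nonnegative martingale with $M_0=1$.

Put $\eta=4\sqrt{\kappa\ln(1/\kappa)}$. Let $T$ be the first $j$ with $\sum_{i\le j}u(x_i)>\eta$, or $T=k$ if there is none. Since $(1-q)^{-T}\le2$, we have $0\le M_T\le2e^{\eta+2\kappa}$. Moreover,
\[
M_T-1=\sum_{j=1}^k\one\{T\ge j\}\,M_{j-1}\,(Z(x_j)-1).
\]
In the $j$th term only the last factor depends on $x_j$. Integrating over $x_j$ first shows that this term is orthogonal to every polynomial of degree at most $d$. Hence $g=(M_T-1)/(2e^{\eta+2\kappa}-1)$ is $d$-resilient, and $\|g-(M_T-1)\|_\infty\lesssim\eta$.

It remains to compare $M_T-1$ with $\Cube_k$. For $\lambda=\eta/(8\kappa)$ we have $|\lambda u|\le1$, so $\E e^{\lambda u}\le1+4\lambda^2q\kappa$. Doob's inequality gives $\Pr[T<k]\le e^{-\lambda\eta+4\lambda^2\kappa}=\kappa$. By optional stopping,
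\[
\|M_T-M_k\|_1\le\E[(M_T+M_k)\one\{T<k\}]=2\E[M_T\one\{T<k\}]\lesssim\kappa .
\]
Finally, $M_k=(\Cube_k+1)\prod_i(1+u(x_i))$, so
\[
\|M_k-1-\Cube_k\|_1\le2\Big\|\prod_i(1+u(x_i))-1\Big\|_2=2\sqrt{(1+\|u\|_2^2)^k-1}\lesssim\sqrt\kappa .
\]
The triangle inequality gives $\|g-\Cube_k\|_1\lesssim\eta$. \qed

\section{No resilience above the threshold via noise stability}\label{sec:extremal}

We now show that no arrangement of $k$ halfspaces moves the threshold.

\begin{theorem}\label{thm:weight}
Let $0<\delta<1$, let $k$ be sufficiently large in terms of $\delta$, and let $d=\lfloor(\frac12+\delta)\ln k\rfloor$. For every $n$ and every intersection $f:\R^n\to\{\pm1\}$ of $k$ halfspaces,
\[
2\alpha_d(f)\ \ge\ \|\Low_df\|_2^2\ \ge\ w(\delta):=\exp\big(-C\delta^{-1}\ln(2/\delta)\big),
\]
where $C$ is an absolute constant.
\end{theorem}

It is a consequence of the following inequality.

\begin{theorem}\label{thm:stability}
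Let $K\subseteq\R^n$ be an intersection of $k$ halfspaces with $\frac14\le\gamma(K)\le\frac34$. For every $0<r<1$,
\[
\Cov_r(K)\ \gtrsim\ \frac{r^2}{(1+(1-r)\ln k)^4}\cdot k^{-\frac{1-r}{1+r}} .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:weight}]
The first inequality is \eqref{eq:weight-alpha}. Write $f=2\one_K-1$. If $\gamma(K)\notin[\frac14,\frac34]$, then $(\E f)^2\ge\frac14$ and we are done. Otherwise let $r=e^{-s/\ln k}$ with $0<s\le\ln k$. Then $r\ge1/e$, $(1-r)\ln k\le s$, and $\frac{1-r}{1+r}=\tanh\frac{s}{2\ln k}\le\frac{s}{2\ln k}$. For an absolute $c_0>0$ we get
\[
\|\Low_df\|_2^2\ge4\Cov_r(K)-r^{d+1}\ge e^{-s/2}\big(c_0(1+s)^{-4}-e^{-\delta s}\big).
\]
Take $s$ to be a large constant multiple of $\delta^{-1}\ln(2/\delta)$.
\end{proof}

The proof of Theorem~\ref{thm:stability} uses two lemmas about a polytope $L=\bigcap_{i\le k}\{z:a_i\cdot z\le\tau_i\}$ with unit normals $a_i$ and $\gamma(L)>0$. Let $m_L$ be the mean of $\gamma$ conditioned on $L$, and let $D_L$ be the identity minus its covariance matrix. By Fact~\ref{fact:logconcave}, $0\preceq D_L\preceq I$. Write $\tau_+=\max(\tau,0)$ and
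\[
\omega(\tau):=(1+\tau_+)^{-2}e^{-\tau_+^2/2}.
\]

\begin{lemma}\label{lem:one}
For every $i$, we have $a_i^\top(D_L+m_Lm_L^\top)a_i\gtrsim\omega(\tau_i)$.
\end{lemma}

For the second lemma, partition $\R^n$ into cells $V_1,\dots,V_k$ by placing $z$ in $V_i$ when $i$ is the least index maximizing $a_i\cdot z-\tau_i$. The \emph{layer} of depth $\ell$ under the $i$th facet is
\[
\Lambda_i(L,\ell):=\{z\in V_i:\ \tau_i-\ell\le a_i\cdot z\le\tau_i\}.
\]
The layers are disjoint subsets of $L$.

\begin{lemma}\label{lem:many}
For every $R\ge1$,
\[
\sum_{i:\,|\tau_i|\le3R}\gamma\big(\Lambda_i(L,1/R)\big)\,a_ia_i^\top\ \preceq\ 4e^7D_L .
\]
\end{lemma}

Neither constant depends on the dimension, the number of facets, or the angles between them.

\subsection{The effect of one facet (Proof of Lemma~\ref{lem:one})}

Drop the index $i$ and put $b=a\cdot m_L$. By Fact~\ref{fact:logconcave}, $a\cdot z$ conditioned on $z\in L$ has the law of $T(G)$, with $T\le\tau$ nondecreasing and $1$-Lipschitz. The function $\Delta(G)=G-T(G)+b$ is nondecreasing, has mean zero, and is at least $G-\tau+b$. Nondecreasing functions of one variable have nonnegative covariance, so
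\[
a^\top D_La=1-\Var\,T=\Var\,\Delta+2\Cov(T,\Delta)\ge\Var\,\Delta+\Cov(T,\Delta)=\E[G\Delta].
\]
The same principle, applied on each half-line, gives
\[
\E[G\Delta]=\E\big[|G|\,|\Delta-\Delta(0)|\big]\ge\sqrt{2/\pi}\;\E|\Delta-\Delta(0)| .
\]
Because $\E\Delta=0$, we have $|\Delta(0)|\le\E|\Delta-\Delta(0)|$. Hence $\E|\Delta-\Delta(0)|\ge\frac12\E|\Delta|=\E\Delta_+$, and
\[
a^\top D_La\gtrsim\E(G-\tau_+-|b|)_+\gtrsim\omega(\tau_++|b|).
\]
If $|b|\le1/(1+\tau_+)$, the right side is $\gtrsim\omega(\tau)$. Otherwise $(a\cdot m_L)^2=b^2\ge\omega(\tau)$. \qed

\subsection{The effects of the facets add up (Proof of Lemma~\ref{lem:many})}

Fix a smooth convex function $\zeta$ that vanishes on $(-\infty,0]$ and has $\zeta''>0$ on $(0,\infty)$ and $\zeta(1)=1$. For large $\lambda$, let $U(z)=\sum_i\zeta(\lambda(a_i\cdot z-\tau_i))$, and let $\mu$ be the probability measure proportional to $e^{-U}\gamma$. Fix $v\in\R^n$. By Fact~\ref{fact:bochner}, $\inf_u\E_\mu(v\cdot z-\E_\mu[v\cdot z]+\mathcal Lu)^2=0$. Expanding the square and integrating by parts gives
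\begin{equation}\label{eq:variational}
|v|^2-\Var_\mu(v\cdot z)=\inf_{u\in C_c^\infty}\E_\mu\mathcal E_u,\qquad
\mathcal E_u:=|v-\nabla u|^2+\|\nabla^2u\|^2+\nabla u^\top\nabla^2U\,\nabla u .
\end{equation}
By dominated convergence, the left side tends to $v^\top D_Lv$ as $\lambda\to\infty$.

Fix $u$ and an index $i$ with $|\tau_i|\le3R$. Consider a line parallel to $a_i$ that meets $\Lambda_i(L,1/R)$, parametrized by $s=a_i\cdot z$. Moving in direction $a_i$ never leaves $V_i$. So the line meets the layer in an interval $I$ of length at most $1/R$ with right endpoint $\tau_i$, and $J=[\tau_i,\tau_i+1/\lambda]$ also lies in $V_i$. We have $U=0$ on $I$. On $J$ no constraint is violated by more than $1/\lambda$, so $U\le k$ there.

Let $\xi(s)=a_i\cdot\nabla u$ along the line. Then
\begin{equation}\label{eq:line}
\mathcal E_u\ge(a_i\cdot v-\xi)^2+(\xi')^2+\lambda^2\zeta''(\lambda(s-\tau_i))\,\xi^2 .
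\end{equation}
Let $J'$ be the right half of $J$. For $s\in I$ and $s'\in J'$,
\[
|a_i\cdot v|\le|a_i\cdot v-\xi(s)|+\int_I|\xi'|+\int_J|\xi'|+|\xi(s')| .
\]
Square this, integrate over $s\in I$, and average over $s'\in J'$. Since $|I|\le1$, Cauchy--Schwarz gives
\[
|I|\,(a_i\cdot v)^2\le4\Big[\int_I(a_i\cdot v-\xi)^2+\int_I(\xi')^2+\frac1\lambda\int_J(\xi')^2+2\lambda\int_{J'}\xi^2\Big]
\le4\int_{I\cup J}\mathcal E_u\,e^{-U}\,ds .
\]
The last step follows from \eqref{eq:line} once $\lambda\ge e^k$ and $\lambda\min_{[1/2,1]}\zeta''\ge2e^k$.

If also $\lambda\ge R$, then $|s^2-\tau_i^2|\le7$ on $I\cup J$, so $\phi$ varies there by a factor of at most $e^7$. Inserting this weight and integrating over all such lines yields
\[
\gamma\big(\Lambda_i(L,1/R)\big)\,(a_i\cdot v)^2\le4e^7\int_{V_i}\mathcal E_u\,e^{-U}\,d\gamma .
\]
Sum over $i$, using that the cells are disjoint and $\int e^{-U}d\gamma\le1$. Then take the infimum over $u$, apply \eqref{eq:variational}, and let $\lambda\to\infty$. \qed

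\subsection{Noise stability of polytopes (Proof of Theorem~\ref{thm:stability})}

Write $K=\bigcap_i\{y:a_i\cdot y\le t_i\}$ with unit $a_i$. Since $\gamma(K)\ge\frac14$, every $t_i\ge-1$. Set
\[
t_*=\sqrt{2\ln(160k)},\qquad\rho=\sqrt r,\qquad\sigma=\sqrt{1-r},\qquad R=\sigma t_* .
\]
We will show that
\begin{equation}\label{eq:goal}
\Cov_r(K)\gtrsim r^2R^{-8}\exp\Big(-\frac{R^2}{2(1+r)}\Big)\qquad\text{whenever }R\ge1 .
\end{equation}
The exponential equals $(160k)^{-(1-r)/(1+r)}$, so this proves the theorem for $R\ge1$. For $R<1$, monotonicity in $r$ and the case $R=1$ give $\Cov_r(K)\gtrsim1$. In proving \eqref{eq:goal} we may assume $\Cov_r(K)\le\frac1{16}$.

\paragraph{Step 1: the layers under nearby facets have substantial measure.}
Let $\Lambda_i=\Lambda_i(K,1/t_*)$. We have $\Pr[\one_K(X)\ne\one_K(X')]\ge2(\frac3{16}-\frac1{16})=\frac14$, so $\Gamma(K)\ge1/(8\sigma)$ by Fact~\ref{fact:ledoux}. The function
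\[
u\mapsto\ln\gamma\{y:\max_i(a_i\cdot y-t_i)\le u\}
\]
is concave by Fact~\ref{fact:logconcave}. For $u>0$ the set in it contains $K_u$, so its right derivative at $0$ is at least $\Gamma(K)$. Therefore
\[
\sum_i\gamma(\Lambda_i)\ge\gamma(K)\big(1-e^{-1/(8R)}\big)\ge\frac1{40R}.
\]
Indices with $t_i>t_*$ contribute at most $k\bar\Phi(t_*-1/t_*)\le2ke^{-t_*^2/2}/t_*\le1/(80R)$. Hence
\begin{equation}\label{eq:layers}
\sum_{i:\,t_i\le t_*}\gamma(\Lambda_i)\ge\frac1{80R}.
\end{equation}

Now let $X,Z$ be independent standard Gaussian vectors and let $Y=\rho X+\sigma Z$. Put $\tau_i(x)=(t_i-\rho\,a_i\cdot x)/\sigma$. We estimate the following quantity in two ways:
\[
Q:=\sum_i\E\big[\one\{Y\in\Lambda_i\}\,\one\{|\tau_i(X)|\le3R\}\,\omega(\tau_i(X))\big].
\]

\paragraph{Step 2: conditioning on $Y$.}
Fix $Y=y\in\Lambda_i$ with $t_i\le t_*$. Then $a_i\cdot X=\rho\,a_i\cdot y+\sigma G$ with $G\sim\mathcal N(0,1)$, so
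\[
\tau_i(X)=\sigma t_i+\frac{r(t_i-a_i\cdot y)}{\sigma}-\rho G .
\]
The first term lies in $[-1,R]$ and the second in $[0,1/R]$. Let $G_0=\rho R/(1+r)\le R/2$. The event $G_0\le G\le G_0+1/R$ has probability $\gtrsim R^{-1}e^{-G_0^2/2}$. On this event,
\[
-3R\le\tau_i(X)\le\frac R{1+r}+\frac1R,\qquad\text{and so}\qquad\omega(\tau_i(X))\gtrsim R^{-2}\exp\Big(-\frac{R^2}{2(1+r)^2}\Big).
\]
Since $G_0^2+R^2/(1+r)^2=R^2/(1+r)$, combining this with \eqref{eq:layers} gives
\begin{equation}\label{eq:Qlower}
Q\gtrsim R^{-4}\exp\Big(-\frac{R^2}{2(1+r)}\Big).
\end{equation}

\paragraph{Step 3: conditioning on $X$.}
Fix $X=x$. Let $L=(K-\rho x)/\sigma$, which has normals $a_i$ and offsets $\tau_i(x)$, and abbreviate $D=D_L$ and $m=m_L$. The event $Y\in\Lambda_i$ is the event $Z\in\Lambda_i(L,1/R)$. Thus $Q=\E\,Q(X)$, where
\[
Q(x)=\sum_{i:\,|\tau_i(x)|\le3R}\gamma\big(\Lambda_i(L,1/R)\big)\,\omega(\tau_i(x))\le1 .
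\]
Apply Lemma~\ref{lem:one} to each term. Then take the trace of the inequality in Lemma~\ref{lem:many} against the positive semidefinite matrix $D+mm^\top$. This gives
\begin{equation}\label{eq:Qx}
Q(x)\lesssim\tr\big(D(D+mm^\top)\big)\le\|D\|^2+|m|^2 .
\end{equation}

Let $g(x)=\gamma(L)=\E\one_K(\rho x+\sigma Z)$, so that $\hat g(J)=\rho^{|J|}\widehat{\one_K}(J)$. Differentiating the Gaussian density gives
\[
\nabla g=\frac\rho\sigma\,g\,m,\qquad\nabla^2g=\frac{r}{\sigma^2}\,g\,(mm^\top-D).
\]
Bessel's inequality gives $g|m|\le1$. So wherever $g\ge\frac18$ we have $|m|\le8$, and \eqref{eq:Qx} becomes
\[
Q(x)\lesssim\frac{\sigma^2}{r}|\nabla g(x)|^2+\frac{\sigma^4}{r^2}\|\nabla^2g(x)\|^2 .
\]
Elsewhere we use $Q(x)\le1$ and Chebyshev's inequality, $\Pr[g<\frac18]\le64\Var\,g=64\Cov_r(K)$. Since $\E|\nabla g|^2=\sum_jjr^jW_j$ and $\E\|\nabla^2g\|^2=\sum_jj(j-1)r^jW_j$, we conclude that
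\[
Q\lesssim\sum_{j\ge1}r^{j-2}(1+\sigma^2j)^2W_j .
\]

Split this sum at $\sigma^2j=BR^2$, for a constant $B\ge2$. Beyond that point $j>2$ and $r^{j-2}\le e^{2-\sigma^2j}$. As $\sum_jW_j\le1$,
\[
Q\lesssim r^{-2}B^2R^4\,\Cov_r(K)+e^{-BR^2/2}.
\]
For a large absolute $B$, the contribution of the last term is at most half of the lower bound \eqref{eq:Qlower}, for all $R\ge1$. This proves \eqref{eq:goal}. \qed

\section{The exact SQ exponent for weak agnostic learning}\label{sec:sq}

We now turn the threshold into matching bounds on the tolerance.

\begin{theorem}\label{thm:sq}
For every $0<\delta<\frac14$ there is $\eta>0$ such that the following holds for the class of intersections of $k$ halfspaces over $\R^n$. Suppose that $k=k(n)\to\infty$, that $\ln k\cdot\ln\ln k=o(\ln n)$, and that $n$ is large.
\begin{enumerate}[label=(\roman*),noitemsep]
\item Excess error $\frac12-\eta$ can be achieved with $n^{O(\log k)}$ queries of tolerance $n^{-(1/4+\delta)\ln k}$.
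\item Excess error $\frac12-k^{-\eta}$ requires $2^{n^\delta}$ queries or a query of tolerance below $n^{-(1/4-\delta)\ln k}$.
\end{enumerate}
\end{theorem}

Both statements become weaker as $\eta$ decreases, so we may choose $\eta$ separately for each.

\subsection{The algorithm (Proof of Theorem~\ref{thm:sq}(i))}

We use the low-degree algorithm \cite{LMN93}. Let $d$ and $w=w(\delta)$ be as in Theorem~\ref{thm:weight}, let $\eta_0=w/100$, and let $\bar y(x)=\E[y\mid x]$.

Put $\ell=\ln^2n$ and $B=e\ell^{d/2}=n^{o(d)}$. For each of the at most $(n+1)^d$ indices $|J|\le d$, query $yh_J(x)/B$ clipped to $[-1,1]$. By hypercontractivity, clipping $h_J$ at $\pm B$ changes $\E[yh_J]$ by at most $B\,\E(|h_J|/B)^\ell\le Be^{-\ell}$. Each coefficient of $\bar y$ is therefore found to within
\[
B\big(n^{-(1/4+\delta)\ln k}+e^{-\ell}\big)\le\eta_0(n+1)^{-d/2}.
\]
This yields a polynomial $P$ of degree at most $d$ with $\|P-\Low_d\bar y\|_2\le\eta_0$.

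Suppose $\OPT\le\eta_0$, and take a concept $f$ with error at most $2\eta_0$. Then $\|f-\bar y\|_2^2\le8\eta_0$, and Theorem~\ref{thm:weight} gives
\[
\E(y-P)^2\le1-\big(\sqrt w-\sqrt{8\eta_0}\big)^2+\eta_0^2\le1-w/2 .
\]
Let $\bar P$ be $P$ clipped to $[-1,1]$. Clipping does not increase the left side, so $\E[y\bar P]\ge w/4$. Now $\bar P$ is the average of $\mathrm{sign}(\bar P-t)$ over $t\in[-1,1]$. Hence some $t$ in a grid of $O(1/w)$ points gives correlation at least $w/8$ with $y$.

Test these hypotheses and the two constants with one query each, and output the best. The error is at most $\frac12-\frac w{16}+o(1)$ if $\OPT\le\eta_0$, and at most $\frac12+o(1)$ always. So the excess error is at most $\frac12-\eta_0/2$. \qed

\subsection{The lower bound (Proof of Theorem~\ref{thm:sq}(ii))}

Let $\tau=n^{-(1/4-\delta)\ln k}$, and set
\[
k'=\lfloor k/2\rfloor,\qquad d=\lfloor(\tfrac12-\delta)\ln k'\rfloor,\qquad d'=4(d+1),\qquad b=\lfloor n/k'\rfloor=n^{1-o(1)}.
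\]
Note that $b^{-d'/4}=o(\tau^2)$. Fix $0<\eta<\psi(\frac12-\delta)$. By Theorem~\ref{thm:cube} there is a $d$-resilient $g$ with $\|\Cube_{k'}-g\|_1=o(k^{-\eta})$.

\paragraph{The hard distributions.}
Choose $k'$ disjoint blocks of $b$ coordinates. Let $z_i(x)$ be the sum over block $i$ divided by $\sqrt b$, and let $g_1(x)=g(z(x))$. Within one block,
\[
h_j(z_i)=\sum_{|J|=j}\sqrt{\frac{j!}{J!\,b^j}}\;h_J .
\]
The squared coefficients give the law of the occupancy vector of $j$ balls thrown into $b$ bins. In particular, $|\hat g_1(J)|\le(j/b)^{j/2}$ when $|J|=j$.

Write $g_1=P+N+H$. Here $H$ is the part of degree above $d'$, $P$ consists of the remaining terms with $J\in\{0,1\}^n$, and $N$ is the rest. All terms have degree above $d$. Bounding the probability that two balls collide gives $\|N\|_2\le d'/\sqrt b$. Since $d'\ln d'=o(\ln n)$, hypercontractivity gives $\|N\|_{d'}\le b^{-3/8}$. With $\xi=b^{-1/8}$,
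\begin{equation}\label{eq:remainder}
\|N\one\{|N|>\xi\}\|_1\le(\|N\|_{d'}/\xi)^{d'}\le b^{-d'/4}\le\tau/3 .
\end{equation}
Define
\[
F=\frac{g_1-N\one\{|N|\le\xi\}}{1+\xi}=\frac{P+H+N\one\{|N|>\xi\}}{1+\xi}.
\]
Then $|F|\le1$ and $|F-g_1|\le2\xi$. For $s\in\{\pm1\}^n$ let $F_s(x)=F(s_1x_1,\dots,s_nx_n)$, and define $P_s$ and $H_s$ likewise. Let $\mathcal D_s$ be the distribution with Gaussian marginal and $\E[y\mid x]=F_s(x)$. The correspondingly embedded cube has at most $k$ facets, so $\OPT=o(k^{-\eta})$ under $\mathcal D_s$.

\paragraph{A fixed query rarely detects $s$.}
We claim that for any $\chi:\R^n\to[-1,1]$ and uniformly random $s$,
\begin{equation}\label{eq:query}
\Pr_s\big[|\ip{\chi}{F_s}|>\tau\big]\le2e^{-n^\delta}.
\end{equation}
By \eqref{eq:remainder}, it suffices to bound each of $|\ip\chi{P_s}|$ and $|\ip\chi{H_s}|$ by $\tau/3$, except with probability $e^{-n^\delta}$.

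The quantity $\ip\chi{P_s}=\sum_Js^J\hat\chi(J)\hat P(J)$ is a multilinear polynomial in $s$. Its degree-$j$ part has $L^2$ norm at most $(j/b)^{j/2}$. For $\ell=n^\delta$, its $L^\ell$ norm is therefore at most
\[
\sum_{j=d+1}^{d'}(\ell j/b)^{j/2}\le2(\ell d'/b)^{(d+1)/2}\le n^{-((1-\delta)(1/4-\delta/2)-o(1))\ln k}\le\frac{\tau}{3e}.
\]
Markov's inequality gives the required bound.

Call $s$ and $s'$ \emph{separated} if the average of $s_ls'_l$ over each block is at most $b^{-1/4}$ in absolute value. If these averages are $\lambda_1,\dots,\lambda_{k'}$, then for a separated pair
\[
|\ip{H_s}{H_{s'}}|=\Big|\sum_{|J|>d'}\hat g(J)^2\prod_i\lambda_i^{J_i}\Big|\le b^{-d'/4}\le\tau^2/18 .
\]
Take a maximal pairwise separated subset of $\{s:|\ip\chi{H_s}|>\tau/3\}$, of size $M$. Cauchy--Schwarz, applied to $\chi$ and a signed sum of these $H_s$, gives $(M\tau/3)^2\le M+M^2\tau^2/18$. So $M\le18/\tau^2$. By maximality and Hoeffding's inequality, the whole set has probability at most $(18/\tau^2)\cdot2ke^{-\sqrt b/2}\le e^{-n^\delta}$. This proves \eqref{eq:query}.

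\paragraph{Conclusion.}
Every query has the form $\chi_0(x)+y\chi_1(x)$ with $|\chi_1|\le1$. Its mean under $\mathcal D_s$ is $\E\chi_0+\ip{\chi_1}{F_s}$. Consider a learner making fewer than $2^{n^\delta}$ queries of tolerance at least $\tau$. Fix its randomness and answer each query by $\E\chi_0$, so that its queries and its output $h$ do not depend on $s$.

By \eqref{eq:query} and a union bound, for a $1-o(1)$ fraction of $s$ all answers are valid and $|\ip h{F_s}|\le\tau$. For these $s$ the error of $h$ is at least $(1-\tau)/2$, which exceeds $\OPT+\frac12-k^{-\eta}$. Averaging over the learner's randomness, there is an $s$ on which it fails with probability $1-o(1)$. \qed

\appendix

\section{Discussion}\label{app:discussion}

\subsection{Tightness of the noise stability bound}

Let $K$ be the cube of Section~\ref{sec:cube}, with $k$ large, and let $\beta=\frac{1-r}{1+r}$. Let $q_2$ be the probability that two $r$-correlated standard Gaussians both exceed $\theta$ in absolute value. Applying a tail bound to their signed sum, for each of the four sign patterns, gives
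\[
q_2\le4\bar\Phi(\theta\sqrt{1+\beta})\le2qe^{-\beta\theta^2/2}.
\]
Since $kq_2\le1$ and $\theta^2\ge2\ln k-\ln(2\ln k)$,
\[
\Cov_r(K)=\frac14\Big[\Big(1+\frac{q_2-q^2}{(1-q)^2}\Big)^k-1\Big]\lesssim kq_2\lesssim(2\ln k)^{\beta/2}k^{-\beta}\le\big(1+(1-r)\ln k\big)\,k^{-\beta}.
\]
So the exponent in Theorem~\ref{thm:stability} is optimal for every $r$. For $r$ bounded away from zero, the theorem is tight up to a fixed power of $1+(1-r)\ln k$.

\subsection{What remains open}

We have shown that the cube is extremal for the resilience threshold and for the exponent of noise covariance. We have not shown that it minimizes the distance to resilience strictly below the threshold. We conjecture that $\alpha_{\lfloor c\ln k\rfloor}(f)\ge k^{-\psi(c)-o(1)}$ for every intersection $f$ of $k$ halfspaces and every $0<c<\frac12$.

Theorem~\ref{thm:sq} identifies the exponent for excess error near $\frac12$. Its lower bound also applies to smaller excess error, but we do not determine the optimal constant there. It would also be interesting to find the exponent when $k$ is a fixed power of $n$.

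\section{Supporting proof for Section~\ref{sec:cube}}\label{app:cube}

\subsection{Optimality of the witness (Proof of the lower bound in Theorem~\ref{thm:cube})}

Keep the notation of Section~\ref{sec:cube}, with $\kappa=k^{-2\psi(c)+o(1)}$. Let $j$ be the even number in $\{d-1,d\}$, and let $p(x)=k^{-1/2}\sum_ih_j(x_i)$.

We first bound $h_{j-1}(\theta)$ from below. The monic Hermite polynomials $H_l=\sqrt{l!}\,h_l$ satisfy $H_{l+1}(\theta)=\theta H_l(\theta)-lH_{l-1}(\theta)$. For $l\le d$, the number $\lambda_l=\frac12(\theta+\sqrt{\theta^2-4l})$ is real, decreases in $l$, and satisfies $\lambda_l=\theta-l/\lambda_l$. Induction gives $H_{l+1}(\theta)/H_l(\theta)\ge\lambda_l$. Since $\ln(\lambda_l^2/l)=2\artanh\sqrt{1-4l/\theta^2}$ and $\theta^2\ge j$,
\[
\ln h_{j-1}(\theta)^2\ge\sum_{l=1}^{j-2}2\artanh\sqrt{1-4l/\theta^2}
=\Big(\int_0^c-2\psi'(t)\,dt+o(1)\Big)\ln k=(1-2\psi(c)+o(1))\ln k .
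\]
Integration by parts gives $\E[Ah_j]=2\phi(\theta)h_{j-1}(\theta)/\sqrt j$. Therefore
\begin{equation}\label{eq:signal}
|\ip{\Cube_k}{p}|=\frac{\sqrt k\,\E[Ah_j]}{1-q}\ge k^{-\psi(c)-o(1)} .
\end{equation}

Write $p=p_1+p_2$, where $p_1$ and $p_2$ are formed from the centered versions of $(1-A)h_j$ and $Ah_j$, respectively. By \eqref{eq:S}, $\|p_2\|_2^2\le\kappa$. Also by \eqref{eq:S}, $p_1$ is a sum of independent centered terms, each bounded by $2\sqrt{\kappa/(kq)}\le1$, with total variance at most $1$. Bernstein's inequality gives $\E[|p_1|\one\{|p_1|>C\ln k\}]\le1/k$ for an absolute constant $C$.

Let $g$ be $d$-resilient and let $\alpha=\|\Cube_k-g\|_1$. We may assume $\alpha\le k^{-\psi(c)}$. Since $\ip gp=0$ and $|\Cube_k-g|\le2$,
\[
|\ip{\Cube_k}{p}|=|\ip{\Cube_k-g}{p_1+p_2}|\le C\alpha\ln k+\frac2k+\sqrt{2\alpha\kappa}.
\]
The last two terms are smaller than the right side of \eqref{eq:signal} by a power of $k$. Hence $\alpha\ge k^{-\psi(c)-o(1)}$. \qed

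\end{document}
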